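# Optimal Approximation–Smoothness Tradeoffs for Soft-Max Functions on Every Metric Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known optimal tradeoffs between approximation and smoothness for soft-max functions treat all options as equally far apart. We determine the tradeoffs, up to absolute constants, when the options form an arbitrary finite metric space $(M,\rho)$. The answers are majorizing measure theorems, stated with Talagrand's functionals $\gamma_\alpha$.

1. The best Lipschitz constant of a $\delta$-approximate soft-max from $\ell_\infty$ to the earth mover's distance is $\Theta(\gamma_{3/2}(M,\rho^{2/3})^{3/2}/\delta)$. It is attained with a worst-case approximation guarantee. We also find the answer for every $\ell_p$.
2. The optimal error of $\varepsilon$-differentially private maximization of a sum of 1-Lipschitz functions on $M$, over datasets of all sizes, is $\Theta(\gamma_2(M,\rho^{1/2})^2/\varepsilon)$. For approximate privacy we find the optimal dependence on both privacy parameters.
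3. The minimax regret of prediction with expert advice, when moving between experts costs $\rho$, is $\Theta\big(\sqrt{T(\log|M|+\gamma_{3/2}(M,\rho^{2/3})^{3/2})}\big)$ for large $T$.

All three optima are attained by hierarchical soft-max functions that can be built in polynomial time from the distance matrix.

## 1 Introduction

A soft-max function turns the values of $d$ options into a distribution over those options. The chosen option should be within $\delta$ of the best, and the distribution should react mildly when the values change. Epasto, Mahdian, Mirrokni and Zampetakis [EMMZ20] asked for the optimal tradeoff between these demands. They showed that the exponential mechanism, with Lipschitz constant $O(\log d/\delta)$, is optimal for the Rényi divergence. They also constructed a sparse soft-max with $(\ell_p,\ell_1)$-Lipschitz constant $O(\min\{p,\log d\}/\delta)$ and proved it optimal for $p=\infty$.

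These results depend only on the number of options. In applications the options are often locations, model parameters or states of a server, and their geometry matters in two ways. Moving probability to a nearby option is a small change of the output, which suggests the earth mover's distance on the range. One person's data affects nearby options almost equally, which suggests the Lipschitz seminorm on the domain. Ignoring the geometry gives bounds of order $\operatorname{diam}(M)\log d$, and these diverge even when we merely refine a grid on an interval. What should replace $\log d$?

We answer this question for every finite metric space. Arrange the options as the leaves of a tree. Give each internal node the weight $\Delta\log N$, where $\Delta$ is the diameter of its set of leaves and $N$ is its number of children. Combine the weights along the worst root-to-leaf path, and choose the best tree. Combining them in $\ell_{1/2}$ gives a quantity $\Gamma_\infty(M)$, and combining them in $\ell_{2/3}$ gives $\Gamma_1(M)$. Up to absolute constants, the optimal tradeoffs are as follows.

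| Domain | Range | Lipschitz constant times $\delta$ |
|---|---|---|
| Lipschitz seminorm | $D_\infty$ | $\Gamma_\infty(M)\asymp\gamma_2(M,\rho^{1/2})^2$ |
| Lipschitz seminorm | $\ell_1$ | $\Gamma_1(M)\asymp\gamma_{3/2}(M,\rho^{2/3})^{3/2}$ |
| $\ell_\infty$ | earth mover's distance | $\Gamma_1(M)$ |
| $\ell_p$ | earth mover's distance | $\Gamma_1(M)$ with $\log N$ capped at $p$ |

The exponents have a simple source. A node run at temperature $\tau$ loses $\tau\log N$ in value and has sensitivity $\Delta/\tau$. Losses add along a path. For $D_\infty$ the sensitivities also add, and optimizing the temperatures gives the exponent $1/2$. For the other distances they add in squares, because martingale increments are orthogonal, and this gives $2/3$. Approximate differential privacy is governed by a family $\Gamma_q$ that interpolates between the two.

The main content of the theorems is that nothing does better, on any metric space. Lower bounds from a single distance scale miss the truth by an unbounded factor, so the proof must use all scales at once. We find a tree of well-separated options inside $M$ and draw the values from a branching Gaussian process on it. We then test the soft-max with one bounded perturbation that acts on every level of the tree. The test uses a stopped martingale for the earth mover's distance and a Riesz product for privacy.

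We give three applications. Private minimization of non-convex Lipschitz losses on a $k$-dimensional unit ball has error $O(k/\varepsilon)$, with no logarithmic factor. Approximately incentive compatible mechanisms have a worst-case loss that depends only on the geometry of the outcomes. Finally, $\Gamma_1$ determines the minimax regret of the experts problem with metric movement costs.

### 1.1 Related Work

For unstructured options, Samakhoana and Grimmer [SG25] sharpen the constant in the lower bound of [EMMZ20] for convex smoothings of the maximum. The exponential mechanism is due to McSherry and Talwar [MT07], and Steinke and Ullman [SU17] proved tight lower bounds for selection under approximate privacy. Private optimization in Euclidean space is treated in [BST14, GTU23]. For linear queries, the optimal private error has geometric descriptions up to polylogarithmic factors [HT10, BDKT12, NTZ13], and [BBNS19] uses chaining for query release. The earth mover's distance is used to measure the stability of algorithms in [VY21]. Experts with uniform switching costs are handled in [KV05], and bandits with metric movement costs are analyzed through covering numbers in [KLM17].

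We borrow several tools. Trees of exponential choices are McFadden's nested logit model [McF78]; relatives include hierarchical soft-max [MB05] and the conditional entropy regularizer [CL19]. Our sparse node rule is entmax [PNM19]. The greedy partition in Appendix B adapts Talagrand's proof of the majorizing measure theorem [Tal87, Tal21]; see [BDOS21] for an algorithmic account. The privacy lower bound is a multiplicative, multiscale form of fingerprinting [BUV14, SU17]. Its reduction to mechanisms that see only the total score is in the spirit of [BDKT12].

## 2 Definitions and Preliminaries

Throughout, $(M,\rho)$ is a metric space with $d\ge2$ points and diameter $D$. The set of distributions on $M$ is $\mathcal P(M)$. Logarithms are natural. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

**Soft-max and approximation.** A soft-max function is a map $f:\mathbb R^M\to\mathcal P(M)$. It is *$\delta$-approximate* if $\langle x,f(x)\rangle\ge\max x-\delta$ for all $x$. It is *$\delta$-approximate in the worst case* if $f_t(x)>0$ implies $x_t\ge\max x-\delta$.

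**Distances.** On the domain we use the $\ell_p$ norms and $\|x\|_{\rm Lip}=\max_{s\ne t}|x_s-x_t|/\rho(s,t)$. On the range we use $\ell_1$, the divergence $D_\infty(\mu\|\nu)=\log\max_t\mu_t/\nu_t$, and the earth mover's distance
$$W(\mu,\nu)=\max\{\langle\varphi,\mu-\nu\rangle:\|\varphi\|_{\rm Lip}\le1\}.$$
By Kantorovich duality, $W(\mu,\nu)$ is the least expected distance under a coupling of $\mu$ and $\nu$. The $(d_1,d_2)$-Lipschitz constant of $f$ is the least $L$ with $d_2(f(x),f(y))\le L\,d_1(x,y)$ for all $x,y$.

**Privacy.** A *dataset* $X$ is a finite multiset of 1-Lipschitz functions on $M$, and its *score* is their sum. A *mechanism* $\mathcal A$ maps datasets to $\mathcal P(M)$. It has *error* at most $\delta$ if $\langle x,\mathcal A(X)\rangle\ge\max x-\delta$ for every dataset $X$ with score $x$. It is *$(\varepsilon,\zeta)$-private* if
$$\mathcal A(X)(E)\le e^\varepsilon\mathcal A(X')(E)+\zeta$$
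for all $E\subseteq M$ and all $X,X'$ that differ by adding or removing one function. A soft-max is $(\varepsilon,\zeta)$-private if the same inequality holds for $f(x),f(x')$ whenever $\|x-x'\|_{\rm Lip}\le1$. Applying a private soft-max to the score gives a private mechanism.

**Trees.** We identify a node of a rooted tree with the set of leaves below it. The letter $v$ ranges over internal nodes and $u$ over non-root nodes. Thus $\sum_{v\ni t}$ and $\sum_{u\ni t}$ are sums along the path to the leaf $t$. We write $\bar u$ for the parent of $u$, $\mathbf 1_u$ for the indicator of $u$, $N_v$ for the number of children of $v$, and $\Delta_v$ for the diameter of $v$. A *hierarchy* is a rooted tree with leaf set $M$ and all $N_v\ge2$.

**Definition 2.1 (Chaining functional).** For $p,q\in[1,\infty]$ let
$$h_p(N)=\min\{p,\log N\},\qquad \psi_q(b)=\min\{b^{1/2},\,q^{1/3}b^{2/3}\},$$
where $\psi_\infty(b)=b^{1/2}$. The *cost* of a hierarchy at $\Lambda>0$ is
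$$\max_{t\in M}\sum_{v\ni t}\psi_v,\qquad\text{where }\ \psi_v=\psi_q\big(\Delta_vh_p(N_v)/\Lambda\big).$$
Let $\Gamma_{q,p}(M)$ be the least $\Lambda$ at which some hierarchy has cost at most 1. We write $\Gamma_q=\Gamma_{q,\infty}$.

The functional $\Gamma_q$ is nondecreasing in $q$. Its endpoints are the following minima over hierarchies:
$$\Gamma_1=\min\max_t\Big(\sum_{v\ni t}(\Delta_v\log N_v)^{2/3}\Big)^{3/2},\qquad \Gamma_\infty=\min\max_t\Big(\sum_{v\ni t}(\Delta_v\log N_v)^{1/2}\Big)^{2}.$$

## 3 The Tree Exponential Mechanism

Both of our soft-max functions have the following form. Fix a hierarchy. At each internal node $v$, fix a $C^2$ function $\Phi_v:\mathbb R^{N_v}\to\mathbb R$ whose gradient is always a probability vector. Given $x$, compute from the leaves upward
$$V_t=x_t,\qquad V_v=\Phi_v\big((V_u)_{\bar u=v}\big).$$
Then walk down from the root, moving from $v$ to its child $u$ with probability $\pi_u=\partial_u\Phi_v$. The output is the law of the leaf reached.

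**Definition 3.1 (TreeExp).** Take a hierarchy of cost at most 1 at $\Lambda=\Gamma_q(M)$, with $p=\infty$. The soft-max $\mathrm{TreeExp}^{\delta}_q$ uses
$$\Phi_v(z)=\tau_v\log\sum_ue^{z_u/\tau_v},\qquad \tau_v=\frac{\delta\psi_v}{\log N_v}.$$

**Theorem 3.2.** *Let $0<\varepsilon\le1$, $0\le\zeta\le\varepsilon$ and $q=1+\log(\varepsilon/\zeta)\in[1,\infty]$. For $\delta=4\Gamma_q(M)/\varepsilon$, the function $\mathrm{TreeExp}^\delta_q$ is $\delta$-approximate and $(\varepsilon,\zeta)$-private.*

This is optimal on every metric space, even among mechanisms that inspect the whole dataset.

**Theorem 3.3.** *There are absolute constants $c,c_*>0$ such that the following holds. Let $0<\varepsilon\le1$, $0\le\zeta\le c_*\varepsilon$ and $q=1+\log(\varepsilon/\zeta)$. Every $(\varepsilon,\zeta)$-private mechanism on $M$ has error at least $c\,\Gamma_q(M)/\varepsilon$.*

The error here is a worst case over datasets of all sizes. By compactness, the bound with $c/2$ already holds for datasets of size at most some $n_0(M,\varepsilon,\zeta)$. We do not estimate $n_0$. The two theorems are proved in Appendices A and C.

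## 4 TreePow: An Optimal Soft-Max with a Worst Case Guarantee

We now turn to the earth mover's distance. TreeExp gives every option positive probability, so it has no worst-case guarantee. A different node rule provides one, and also adapts to the norm on the domain.

### 4.1 Construction of TreePow

**Definition 4.1 (TreePow).** Take a hierarchy of cost at most 1 at $\Lambda=\Gamma_{1,p}(M)$. Whenever $\log N_v>p$, attach all the leaves below $v$ directly to $v$. This does not increase the cost. Put $\delta_v=\delta\psi_v$ and $m_v=3h_p(N_v)>2$. The soft-max $\mathrm{TreePow}^\delta_p$ uses
$$\Phi_v(z)=\min_{\lambda\in\mathbb R}\Big\{\lambda+\frac{\delta_v}{m_v+1}\Big(m_v+\sum_u\Big(\frac{z_u-\lambda}{\delta_v}\Big)_+^{m_v+1}\Big)\Big\}.$$

The transition probabilities are $\pi_u=((z_u-\lambda)/\delta_v)_+^{m_v}$, where the minimizer $\lambda$ is the unique number that makes them sum to 1.

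**Theorem 4.2.** *For all $p\in[1,\infty]$ and $\delta>0$:*

1. *$\mathrm{TreePow}^\delta_p$ is $\delta$-approximate in the worst case.*
2. *Its $(\ell_p,W)$-Lipschitz constant is at most $8\,\Gamma_{1,p}(M)/\delta$.*

### 4.2 Lower Bounds

The matching lower bound needs approximation only in expectation.

**Theorem 4.3.** *For all $p\in[1,\infty]$, every $\delta$-approximate soft-max on $M$ has $(\ell_p,W)$-Lipschitz constant at least $c\,\Gamma_{1,p}(M)/\delta$.*

The remaining rows of the table in the introduction follow.

**Corollary 4.4.** *Among $\delta$-approximate soft-max functions, the optimal $(\mathrm{Lip},D_\infty)$-Lipschitz constant is $\Theta(\Gamma_\infty(M)/\delta)$. The optimal $(\mathrm{Lip},\ell_1)$-Lipschitz constant is $\Theta(\Gamma_1(M)/\delta)$.*

The proofs are in Appendices A and C.

## 5 Properties of the Functional

Talagrand's functional is
$$\gamma_\alpha(M,\rho')=\inf\max_t\sum_{n\ge0}2^{n/\alpha}\operatorname{diam}_{\rho'}A_n(t).$$
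The infimum is over refining sequences of partitions that have one cell at stage $0$ and at most $2^{2^n}$ cells at stage $n\ge1$. Here $A_n(t)$ is the cell containing $t$ at stage $n$.

**Proposition 5.1.** *We have $\Gamma_\infty(M)\asymp\gamma_2(M,\rho^{1/2})^2$ and $\Gamma_1(M)\asymp\gamma_{3/2}(M,\rho^{2/3})^{3/2}$.*

**Proposition 5.2.** *Given the distance matrix, one can find in polynomial time a hierarchy of cost at most 1 at some $\Lambda\le C\Gamma_q(M)$. The same holds for $\Gamma_{1,p}(M)$.*

Using these hierarchies in Definitions 3.1 and 4.1 changes the guarantees only by constant factors.

**Proposition 5.3 (Examples).**

1. *If all distances equal 1, then $\Gamma_q\asymp\log d$ and $\Gamma_{1,p}\asymp\min\{p,\log d\}$.*
2. *If $M$ lies in a $k$-dimensional normed space, then $\Gamma_q\le CkD$. This is tight when $M$ is a $\frac18$-net of the unit ball.*
3. *Let $M=\prod_{j=1}^m\{0,1\}^{2^j}$, where two points are at distance $2^{-j}$ if they first differ in factor $j$. Then $\Gamma_q\asymp m^{3/2}\min\{q,m\}^{1/2}$.*

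The first example is the setting of [EMMZ20], since there $W$ is half the $\ell_1$ distance. In the third example every $r$-separated set of $N$ points has $r\log N=O(1)$. So no single scale accounts for the error. The example also shows that the ratio between the optimal errors under pure and approximate privacy is unbounded. The proofs are in Appendix D.

## 6 Applications

### 6.1 Differentially Private Non-Convex Optimization

**Corollary 6.1.** *Let $K$ be a set of diameter $D$ in a $k$-dimensional normed space, and let $\varepsilon\le1$. For every $n$ there is an $(\varepsilon,0)$-private algorithm that minimizes a sum of at most $n$ arbitrary 1-Lipschitz losses over $K$ with expected excess total loss $O(kD/\varepsilon)$.*

*Proof.* Apply Theorem 3.2 and Proposition 5.3 to the negated losses on a finite $D/(\varepsilon n)$-net of $K$. Passing to the net loses at most $D/\varepsilon$. ∎

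The usual analysis of the exponential mechanism on a net loses an additional factor logarithmic in $n$, which [BST14] avoids for convex losses. The corollary shows that convexity is not needed. The running time is polynomial in the size of the net, and hence exponential in $k$.

### 6.2 Approximately Incentive Compatible Mechanisms

Suppose that the outcomes form the space $M$ and that every agent's utility is 1-Lipschitz, as in facility location. Suppose also that one agent's report changes the designer's vector of objective values by at most 1 in $\ell_p$. Select the outcome with $\mathrm{TreePow}^\delta_p$ for $\delta=8\Gamma_{1,p}(M)/\varepsilon$.

By Theorem 4.2, no agent gains more than $\varepsilon$ in expectation by lying, and the outcome is always within $\delta$ of optimal. For $k$ facilities on a grid in $[0,1]$, with the maximum metric on $[0,1]^k$, the loss is $O(k/\varepsilon)$ however fine the grid is.

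### 6.3 Experts with Movement Costs

An adversary fixes rewards $g^1,\dots,g^T\in[-1,1]^M$ in advance. In round $i$ a randomized player chooses $t_i\in M$ and then sees $g^i$. Let $R_T(M)$ be the minimax value of
$$\max_{t\in M}\sum_{i=1}^Tg^i_t-\mathbb E\Big[\sum_{i=1}^Tg^i_{t_i}-\sum_{i=2}^T\rho(t_{i-1},t_i)\Big].$$
Charging $D$ for every switch gives the classical bound $O(\sqrt{(1+D)T\log d})$ [KV05]. The true dependence on the metric is as follows.

**Theorem 6.2.** *For every $T$,*
$$R_T(M)\le\sqrt{2T\,\Gamma_1(M)}+\sqrt{2T\log d}.$$
*For all sufficiently large $T$, $R_T(M)\ge c\sqrt{T(\Gamma_1(M)+\log d)}$.*

The proof is in Appendix E.

## Appendix A: Analysis of TreeExp and TreePow

**Notation.** For $0<b\le1$ put $\psi=\psi_q(b)$, $\theta=b/\psi$ and $a=\psi/\theta$. There are two cases.

- *Heavy*, $q^2b\ge1$. Then $a=1$ and $\theta=\psi=b^{1/2}$.
- *Light*, $q^2b<1$. Then $a=(q^2b)^{1/3}$, $\theta=(b/q)^{1/3}$ and $\theta^2=\psi/q$.

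In both cases
$$a\le1,\qquad\theta\le b^{1/3},\qquad a^2\le q\psi,\qquad ab=\psi^2.\tag{1}$$
When $q=1$ we have $a=\theta=b^{1/3}$ and $\psi=\theta^2$.

In this appendix $b_v=\Delta_vh_p(N_v)/\Lambda$. This is at most 1 because the hierarchy has cost at most 1. The numbers $\psi_v,\theta_v$ are those associated with $b_v$.

### A.1 Derivatives

Let $V=V_{\rm root}$. By the chain rule, $\nabla V_u$ is the law of the leaf reached by a walk started at $u$. In particular, the soft-max is $f=\nabla V$.

For $g\in\mathbb R^M$ let $g_u=\langle\nabla V_u,g\rangle$, which is an average of $g$ over $u$. Let $f(v)$ be the probability that the walk visits $v$. Differentiating once more gives
$$\nabla^2V_v[g,\varphi]=\nabla^2\Phi_v[(g_u),(\varphi_u)]+\sum_{\bar u=v}\pi_u\nabla^2V_u[g,\varphi].$$
Therefore
$$\nabla^2V[g,\varphi]=\sum_vf(v)\,\nabla^2\Phi_v[(g_u),(\varphi_u)].\tag{2}$$

Let $\mathrm{Var}_v(g)$ be the variance of $g_u$ when the child $u$ of $v$ is drawn from $\pi$. The values $g_u$ form a martingale along the walk, so
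$$\sum_vf(v)\mathrm{Var}_v(g)\le\|g\|_\infty^2.\tag{3}$$
When $q=1$, we have $\sum_vf(v)\theta_v^2\le\max_t\sum_{v\ni t}\psi_v\le1$. Cauchy–Schwarz then gives
$$\sum_vf(v)\,\theta_v\sqrt{\mathrm{Var}_v(g)}\le\|g\|_\infty.\tag{4}$$

### A.2 Proof of Theorem 3.2

**Approximation.** Let $H_v\le\log N_v$ be the entropy of the transition at $v$. Then $V_v=\sum_{\bar u=v}\pi_uV_u+\tau_vH_v$. Since also $V_v\ge\max_{\bar u=v}V_u$,
$$\max x\le V(x)=\langle x,f(x)\rangle+\sum_vf(v)\tau_vH_v.\tag{5}$$
The last sum is at most $\delta\max_t\sum_{v\ni t}\psi_v\le\delta$.

**Privacy.** We use the bounded-range analysis of the exponential mechanism, as in [CR21]. Let $\|x-y\|_{\rm Lip}\le1$. For a child $u$ of $v$ put
$$\ell_u=\log\frac{\pi_u(x)}{\pi_u(y)}=\frac{(V_u(x)-V_u(y))-(V_v(x)-V_v(y))}{\tau_v}.$$
Both differences lie between the minimum and the maximum of $x-y$ on $v$. So the numbers $\ell_u$ at $v$ lie in an interval that contains $0$ and has length
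$$\varepsilon_v=\Delta_v/\tau_v=\Lambda\theta_v/\delta=\varepsilon\theta_v/4.$$
Along any path, the heavy nodes have $\sum\varepsilon_v\le\varepsilon/4$ and the light nodes have $\sum\varepsilon_v^2\le\varepsilon^2/(16q)$. The privacy loss at the leaf $t$ is $\ell=\sum_{u\ni t}\ell_u$. If $q=\infty$, all nodes are heavy and we are done.

Otherwise run the walk on input $x$, and put $\lambda=2q/\varepsilon\ge1$. At a node $v$ we have $\mathbb Ee^{-\ell_u}=1$, so Hoeffding's lemma gives $\mathbb E\ell_u\le\varepsilon_v^2/8$. A second application gives $\mathbb Ee^{\lambda\ell_u}\le e^{\lambda^2\varepsilon_v^2/4}$. Use this bound at light nodes, and the bound $e^{\lambda\varepsilon_v}$ at heavy nodes. Induction from the leaves gives $\mathbb Ee^{\lambda\ell}\le e^{q/2+q/16}$. Hence, for every event $E$,
$$f(x)(E)-e^\varepsilon f(y)(E)\le\mathbb E(1-e^{\varepsilon-\ell})_+\le\mathbb E(\ell-\varepsilon)_+\le\lambda^{-1}\mathbb Ee^{\lambda(\ell-\varepsilon)}\le\varepsilon e^{-q}\le\zeta.\qquad∎$$

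### A.3 Proof of Theorem 4.2

**Proof of 1.** Write $m=m_v$. Since $(m+y_+^{m+1})/(m+1)\ge y$ for all real $y$, we have $\Phi_v(z)\ge\max z$. Since $\sum_u\pi_u^{1+1/m}\le1$, we also have $\Phi_v(z)\le\lambda+\delta_v$. If $\pi_u>0$, then $z_u>\lambda$, and so $\Phi_v(z)\le z_u+\delta_v$. Every leaf $t$ of positive probability therefore satisfies
$$\max x\le V(x)\le x_t+\sum_{v\ni t}\delta_v\le x_t+\delta.$$

**Proof of 2.** By the implicit function theorem $\lambda(z)$ is $C^1$, so $\Phi_v$ is $C^2$. Put $\omega_u=\pi_u^{1-1/m}$, and let $\tilde\varphi$ be the $\omega$-weighted average of the $\varphi_u$. Differentiating $\pi_u$ shows that, for every constant $r$,
$$\nabla^2\Phi_v[(g_u),(\varphi_u)]=\frac m{\delta_v}\sum_u\omega_u(g_u-r)(\varphi_u-\tilde\varphi).$$
Let $\|\varphi\|_{\rm Lip}\le1$, so that $|\varphi_u-\tilde\varphi|\le\Delta_v$. Since $m\Delta_v/\delta_v=3\Lambda\theta_v/\delta$, the expression has absolute value at most
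$$\frac{3\Lambda\theta_v}{\delta}\sum_u\omega_u|g_u-r|.$$

If $\log N_v\le p$, take $r=\sum_u\pi_ug_u$. By concavity, $\sum_u\pi_u^{1-2/m}\le N_v^{2/m}=e^{2/3}<2$. Cauchy–Schwarz gives $\sum_u\omega_u|g_u-r|\le\sqrt{2\mathrm{Var}_v(g)}$.

If $\log N_v>p$, the children are leaves and $m=3p$. Take $r=0$. Hölder's inequality gives $\sum_u\omega_u|g_u|\le\|g\|_m\le\|g\|_p$. Such nodes are disjoint, so their probabilities $f(v)$ sum to at most 1. Also $\theta_v\le1$.

By (2) and (4),
$$|\nabla^2V[g,\varphi]|\le\frac{3\Lambda}\delta\big(\sqrt2\|g\|_\infty+\|g\|_p\big)\|\varphi\|_{\rm Lip}\le\frac{8\Lambda}\delta\|g\|_p\|\varphi\|_{\rm Lip}.\tag{6}$$
Integrating along the segment from $x$ to $x+g$ proves the claim. ∎

## Appendix B: From Hierarchies to Packing Trees

All our lower bounds are proved on the following object.

**Definition B.1.** Fix $q$. A *packing tree of value $\Lambda$* is a rooted tree whose leaves are distinct points of $M$. Each internal node $v$ has $N_v\ge2$ children and a weight $w_v>0$, and the following hold.

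- **(P1)** Leaves below different children of $v$ are at distance at least $4w_v$.
- **(P2)** If $v'$ is an internal child of $v$, then $w_{v'}\le w_v/2$ and $N_{v'}\ge N_v^2$.
- **(P3)** Every leaf $t$ satisfies $\sum_{v\ni t}\psi_q(w_v\log N_v/\Lambda)=1$.

**Lemma B.2.** *Given $p,q$ and $\Lambda$, one can construct in polynomial time a hierarchy with the following property. If its cost at $\Lambda$ is at least 1, then $M$ contains a packing tree of value $c\Lambda$ with at most $e^{4p}$ leaves. In particular, $M$ contains such a tree of value $c\,\Gamma_{q,p}(M)$.*

*Proof.* The last sentence follows because every hierarchy has cost at least 1 at $\Gamma_{q,p}(M)$.

Write $\Psi(b)=\psi_q(b/\Lambda)$ and $h=h_p$. The function $\Psi$ is increasing and subadditive, and
$$K^{1/2}\Psi(b)\le\Psi(Kb)\le K^{2/3}\Psi(b)\qquad\text{for }K\ge1.\tag{7}$$
Let $r_j=16^{-j}D$, and let $J$ be the first index for which $2r_J$ is smaller than all nonzero distances.

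**Step 1: greedy nets.** Set $F_J=F_{J+1}=0$. For $j=J-1,\dots,0$ define $F_j:M\to\mathbb R$ as follows. List the points in nonincreasing order of $F_{j+2}$. Scan the list, and declare a point a *center* if it is farther than $r_{j+1}$ from all earlier centers.

Let $z_j(t)$ be the first center within distance $r_{j+1}$ of $t$. It comes no later than $t$ in the list. Let $P_j(t)$ be the set of centers within distance $3r_j$ of $t$ that come no later than $z_j(t)$. Put
$$F_j(t)=\Psi\big(r_jh(|P_j(t)|)\big)+\min_{s\in P_j(t)}F_{j+2}(s).\tag{8}$$
The minimum is at least $F_{j+2}(t)$. Telescoping gives
$$\sum_{j<J}\Psi\big(r_jh(|P_j(t)|)\big)\le F_0(t)+F_1(t).\tag{9}$$

**Step 2: the hierarchy.** The only cell of level 0 is $M$. Split each cell of level $j$ according to $z_j$ to obtain the cells of level $j+1$. Cells of level $j$ have diameter at most $2r_j$, so those of level $J$ are singletons.

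Order the parts $A_1,A_2,\dots$ of a level-$j$ cell $A$ by the positions of their centers in the list. If $t\in A_i$, the first $i$ of these centers all lie in $P_j(t)$. Hence $i\le|P_j(t)|$.

Connect $A$ to its parts by a chain of nodes $B_0=A,B_1,B_2,\dots$. The children of $B_l$ are the parts $A_i$ with $i\le2^{2^l}$ that are not yet attached, together with the union $B_{l+1}$ of the later parts, if there are any. At the first $l$ with $2^l\ge p$, attach all remaining parts instead. In every case $h(N_{B_l})\le2^{l+1}$.

If $A_i$ is attached to $B_l$ with $l\ge1$, then $i>2^{2^{l-1}}$ and $p>2^{l-1}$. Thus $2^l\le1+3h(i)$, and this also holds when $l=0$. By (7), the chain contributes at most
$$\sum_{l'\le l}\Psi(2^{l'+2}r_j)\le C\Psi(r_j)+C\Psi(r_jh(i))$$
to the cost of a point of $A_i$. Suppress nodes with one child. By (7) and (9), the resulting hierarchy has cost at most
$$C\big(\Psi(D)+\max F_0+\max F_1\big).$$

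**Step 3: a separated tree.** Suppose the cost is at least 1. Then one of these three terms is at least $c$. If $\Psi(D)\ge c$, take the tree with two leaves at distance $D$ and root weight $D/4$.

Otherwise $F_{j_0}(t_0)\ge c$ for some $t_0$ and some $j_0\in\{0,1\}$. Build a tree with root $(j_0,t_0)$. A node $(j,t)$ with $j<J$ has weight $r_j/128$ and children $(j+2,s)$ for $s\in P_j(t)$. A node $(j,t)$ with $j\ge J$ is the leaf $t$.

The leaves below $(j,t)$ lie within $3(r_j+r_{j+2}+\cdots)\le4r_j$ of $t$. So leaves below different children of $(j,t)$ are at distance at least $r_{j+1}-8r_{j+2}=r_j/32$. By (8), the sum of $\Psi(r_jh(N_v))$ along every root-to-leaf path is at least $F_{j_0}(t_0)$.

In both cases we have a tree that satisfies (P1), whose weights at least halve at each step, and in which $\sum_{v\ni t}\Psi(w_vh(N_v))\ge c$ for every leaf $t$.

**Step 4: pruning.** Suppress nodes with one child, and discard children until every $N_v\le\lceil e^p\rceil$. We still have $\sum_{v\ni t}\Psi(w_v\log N_v)\ge c$.

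Now process the internal nodes from the top, keeping the root. Keep a node $v'$ if $N_{v'}\ge N_v^2$, where $v$ is its nearest kept ancestor. Otherwise replace $v'$ by one of its children and discard the others. On any path, the $i$-th removed node after a kept node $v$ has $w\log N\le2^{1-i}w_v\log N_v$. By (7), the path sums drop by a factor of at most 5. Property (P2) now holds.

By (7), replacing $\Lambda$ with $c\Lambda$ makes every path sum at least 1. On each path, consider the first node at which the running sum reaches 1. Lower its weight to make the sum exactly 1, and replace the subtree of each of its children by one of that subtree's leaves. This gives (P3) and preserves (P1) and (P2).

Finally, (P2) gives $\prod_{v\ni t}N_v\le\lceil e^p\rceil^2\le e^{4p}$. The reciprocals of these products sum to 1 over the leaves, so there are at most $e^{4p}$ leaves. ∎

**Notation for the remaining appendices.** In a packing tree with leaf set $S$, put $b_v=w_v\log N_v/\Lambda\le1$. Let $\psi_v,\theta_v,a_v$ be the associated numbers from Appendix A. By (1) and (P3), every leaf $t$ satisfies
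$$\sum_{v\ni t}\psi_v=1,\qquad\sum_{v\ni t}a_v^2\le q,\qquad\sum_{v\ni t}\sqrt{a_vw_v\log N_v}=\sqrt\Lambda.\tag{10}$$
By (P1) and (P2), all $s,t\in S$ satisfy
$$\sum_uw_{\bar u}|\mathbf 1_u(s)-\mathbf 1_u(t)|\le\rho(s,t).\tag{11}$$

Attach to each non-root node a standard Gaussian $Z_u$ and a uniform sign $\xi_u$, all independent. By (11), the random function
$$\varphi=\sum_uw_{\bar u}\xi_u\mathbf 1_u$$
is always 1-Lipschitz on $S$.

**Lemma B.3.** *There is an absolute constant $c_0>0$ such that, in every packing tree:*

1. *For all $\sigma_v\ge0$, $\ \mathbb E\max_t\sum_{u\ni t}\sigma_{\bar u}Z_u\ge c_0\min_t\sum_{v\ni t}\sigma_v\sqrt{\log N_v}$.*
2. *The variable $Z^*=\max_u|Z_u|/\sqrt{\log N_{\bar u}}$ satisfies $\Pr(Z^*>z)\le2^{4-z^2/2}$ for $z\ge\sqrt6$.*

*Proof.* The maximum of $N\ge2$ independent standard Gaussians has mean at least $c_0\sqrt{\log N}$. Walk down from the root, always to the child with the largest $Z_u$. Reaching $v$ is independent of the variables at the children of $v$. This proves part 1.

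For part 2, let $u$ have depth $k$. By (P2), $N_{\bar u}\ge2^k$, and a uniformly random descent reaches $u$ with probability at least $N_{\bar u}^{-2}$. Hence $\sum_uN_{\bar u}^{-3}\le\sum_{k\ge1}2^{-k}=1$. A union bound gives $\Pr(Z^*>z)\le2\sum_uN_{\bar u}^{-z^2/2}\le2^{4-z^2/2}$. ∎

## Appendix C: Proofs of the Lower Bounds

### C.1 Restricting the Set of Options

**Lemma C.1.** *Let $S\subseteq M$ be nonempty.*

1. *If $M$ has a $\delta$-approximate soft-max with $(\ell_p,W)$-Lipschitz constant at most $L$, then so does $S$.*
2. *If $M$ has an $(\varepsilon,\zeta)$-private mechanism of error at most $\delta$, then $S$ has a $\delta$-approximate $(\varepsilon,\zeta)$-private soft-max.*

*Proof.* For part 1, extend each $x\in\mathbb R^S$ by the value $-R$ outside $S$. As $R\to\infty$, the approximation guarantee forces the probability outside $S$ to tend to zero. By Tychonoff's theorem, these functions have a cluster point under pointwise convergence. It inherits both guarantees.

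For part 2, fix for each 1-Lipschitz function on $S$ a 1-Lipschitz extension to $M$. Given a dataset on $S$, extend its members and add $R$ copies of $-\rho(\cdot,S)$. A cluster point as $R\to\infty$ is a private mechanism on $S$ of error at most $\delta$.

The set of all such mechanisms is convex, and it is compact under pointwise convergence. For datasets $X_0$ of score zero, the maps $\mathcal A\mapsto\mathcal A(\cdot+X_0)$ preserve this set. They are continuous and affine, and they commute. By the Markov–Kakutani theorem they have a common fixed point $\mathcal A$.

Suppose that $X$ and $X'$ have the same score. Let $X^-$ consist of the negatives of the members of $X$. Both $X+X^-$ and $X'+X^-$ have score zero, so
$$\mathcal A(X)=\mathcal A(X+X'+X^-)=\mathcal A(X').$$
Every vector in $\mathbb R^S$ is a score. Hence $\mathcal A$ defines the required soft-max. ∎

### C.2 Proof of Theorem 4.3

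By Lemma B.2, it suffices to prove the following.

**Proposition C.2.** *Let $q=1$, and suppose that $M$ contains a packing tree of value $\Lambda$ with at most $e^{4p}$ leaves. Then every $\delta$-approximate soft-max has $(\ell_p,W)$-Lipschitz constant $L\ge c\Lambda/\delta$.*

*Proof.* By Lemma C.1 we may work with a soft-max $f$ on the leaf set $S$.

Let $\chi_v=1$ if the running sum of $a_{\bar u}\xi_u$ along the path from the root to $v$, including $v$, stays in $[-2,2]$. Otherwise let $\chi_v=0$. By (10) and Kolmogorov's inequality, $\beta_v=\mathbb E\chi_v\ge3/4$. The stopped sum
$$g=\sum_u\chi_{\bar u}a_{\bar u}\xi_u\mathbf 1_u\tag{12}$$
has $\|g\|_\infty\le3$, and so $\|g\|_p\le3e^4$.

For $u'\ne u$, the sign $\xi_u$ is independent of $(\chi_{\bar u},\xi_{u'})$. Therefore
$$\Sigma:=\mathbb E[g\varphi^{\mathsf T}]=\sum_u\beta_{\bar u}a_{\bar u}w_{\bar u}\mathbf 1_u\mathbf 1_u^{\mathsf T}.$$
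This matrix is symmetric. It is positive definite because the leaves occur in the sum. It is the covariance of
$$G=\sum_u\sqrt{\beta_{\bar u}a_{\bar u}w_{\bar u}}\,Z_u\mathbf 1_u.$$
By Lemma B.3 and (10), $\mathbb E\max G\ge c\sqrt\Lambda$.

Since $f$ is Lipschitz, its Jacobian $J_f$ exists almost everywhere, and $\langle\varphi,J_fg\rangle\le L\|g\|_p$. For $\sigma>0$, Gaussian integration by parts gives
$$\mathbb E\langle\sigma G,f(\sigma G)\rangle=\sigma^2\,\mathbb E\operatorname{tr}\big(J_f(\sigma G)\Sigma\big)=\sigma^2\,\mathbb E\langle\varphi,J_f(\sigma G)g\rangle\le3e^4L\sigma^2.$$
The approximation guarantee now yields $c\sigma\sqrt\Lambda\le\delta+3e^4L\sigma^2$. Taking $\sigma=2\delta/(c\sqrt\Lambda)$ proves the proposition. ∎

### C.3 Proof of Theorem 3.3

By Lemma B.2 with $p=\infty$, it suffices to prove the following.

**Proposition C.3.** *Let $\varepsilon,\zeta,q$ be as in Theorem 3.3, and suppose that $M$ contains a packing tree of value $\Lambda$. Then every $(\varepsilon,\zeta)$-private mechanism has error $\delta\ge c\Lambda/\varepsilon$.*

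*Proof.* **Normalization.** On any subset $S$, Lemma C.1 gives a $\delta$-approximate private soft-max $f_0$. Put $k=\lfloor1/\varepsilon\rfloor$. Let $f(x)$ be the value of $f_0$ at the vector $kx$ rounded down to the grid $\eta\mathbb Z^S$, where $2\eta$ is smaller than all nonzero distances. Then $f$ is measurable and $\delta_1$-approximate, with $\delta_1=(\delta+\eta)/k$.

If $\|x-x'\|_{\rm Lip}\le1$, the rounded vectors differ by at most $k+1\le2/\varepsilon$ in Lipschitz seminorm. Applying the privacy inequality $k+1$ times shows that $f$ is $(2,\zeta_1)$-private, with
$$\zeta_1=2e^2\zeta/\varepsilon=2e^{3-q}.$$
Since $\eta$ can be arbitrarily small, it suffices to show $\delta_1\ge c\Lambda$ for one choice of $S$. We will fix a large absolute constant $\kappa$ and then take $c_*$ small. In particular, we assume $\zeta_1\le1/100$.

**Case 1: every node has $\theta_v\le\kappa^{-2}$.** Let $S$ be the leaf set, and define
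$$Y_u=\frac{Z_u}{\sqrt{\log N_{\bar u}}}+\frac{\kappa\theta_{\bar u}\xi_u}{\log N_{\bar u}},\qquad x=\frac\Lambda\kappa\sum_u\psi_{\bar u}Y_u\mathbf 1_u.$$
Since $\Lambda\psi_v\theta_v=w_v\log N_v$, we have $x=x'+\varphi$, where $x'$ depends only on the Gaussians. By Jensen's inequality, Lemma B.3 and (10),
$$\mathbb E\max x\ge\mathbb E\max x'\ge c_0\Lambda/\kappa.\tag{13}$$
Also $Y^*=\max_u|Y_u|\le Z^*+2$. Hence $\mathbb E(Y^*)^2\le C$ with $C$ independent of $\kappa$, and $\mathbb Ee^{\kappa Y^*}$ is bounded in terms of $\kappa$ alone.

Draw $t\sim f(x)$ and $t'\sim f(x')$. We compare them using the Riesz product
$$Q(s)=\prod_{u\ni s}\big(1+\tfrac12a_{\bar u}\xi_u\big).$$
The leaf $t'$ is independent of the signs, so $\mathbb EQ(t')=1$. Given $Y$ and $t$, the signs are independent, and Bayes' rule shows that $\xi_u$ has mean $\tanh(\kappa\theta_{\bar u}Y_u)$. By (10) and $a_v\theta_v=\psi_v$,
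$$\mathbb E[Q(t)^2\mid Y,t]=\prod_{u\ni t}\Big(1+\tfrac14a_{\bar u}^2+a_{\bar u}\tanh(\kappa\theta_{\bar u}Y_u)\Big)\le e^{q/4+\kappa Y^*}.$$

By privacy, the measure $(f(x)-e^2f(x'))_+$ has mass at most $\zeta_1$. It is also dominated by $f(x)$. Cauchy–Schwarz gives
$$\mathbb EQ(t)\le e^2\,\mathbb EQ(t')+\big(\zeta_1\mathbb EQ(t)^2\big)^{1/2}\le e^2+\big(2e^{3-3q/4}\,\mathbb Ee^{\kappa Y^*}\big)^{1/2}\le e^2+1.$$
The last step holds once $c_*$ is small in terms of $\kappa$. When $\zeta=0$ the square-root term is absent.

For a bound in the other direction, let $0\le a\le1$ and $y\in\mathbb R$. We have $|\tanh y-y|\le y^2$, and $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$. Together these give $\log(1+\frac a2\tanh y)\ge\frac a2y-ay^2$. Using Jensen's inequality and $\kappa^2\theta_v\le1$, we obtain
$$\log\mathbb EQ(t)\ge\mathbb E\log\mathbb E[Q(t)\mid Y,t]\ge\mathbb E\sum_{u\ni t}\psi_{\bar u}\Big(\frac\kappa2Y_u-Y_u^2\Big)\ge\frac{\kappa^2}{2\Lambda}\mathbb Ex_t-C.$$

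Thus $\mathbb Ex_t\le C\Lambda/\kappa^2$, with $C$ independent of $\kappa$. Fix $\kappa\ge\max\{1,2C/c_0\}$. Comparing with (13) gives $\delta_1\ge c_0\Lambda/(2\kappa)$.

**Case 2: some node has $\theta_v>\kappa^{-2}$.** Write $w=w_v$ and $N=N_v$. By (1), $w\log N\ge\kappa^{-6}\Lambda$. Let $S$ contain one leaf below each child of $v$. It suffices to show $\delta_1\ge cw\log N$. This is a selection lower bound of the kind proved in [SU17], and we give a direct argument.

For distinct $s,s'\in S$, the inputs $w\mathbf 1_{\{s\}}$ and $w\mathbf 1_{\{s'\}}$ differ by a 1-Lipschitz function. If $\delta_1<w/10$, they give $s$ probability at least $0.9$ and at most $0.1$, respectively. This contradicts $(2,\zeta_1)$-privacy. So $\delta_1\ge w/10$, which settles the case $N<99$.

Now let $N\ge99$. Let $(U_s)_{s\in S}$ be independent nonnegative integers with $\Pr(U_s\ge n)=99^{-n}$. Independently for each $s$, put $U'_s=U_s+1$ with probability $1/100$, and $U'_s=\max\{U_s-1,0\}$ otherwise. By detailed balance, $(U,U')$ and $(U',U)$ have the same law. Also $\|wU-wU'\|_{\rm Lip}\le1$.

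Consider the event $U_t=U'_t+1$. For $t\sim f(wU')$ it has probability $1/100$. For $t\sim f(wU)$ it has probability $0.99\Pr(U_t\ge1)$. Privacy therefore gives $\Pr(U_t\ge1)\le0.1$ for $t\sim f(wU)$. On the other hand, $\max U\ge\lfloor\log_{99}N\rfloor$ with probability at least $1-1/e$. Hence $\delta_1\ge\frac w2\lfloor\log_{99}N\rfloor$. ∎

### C.4 Proof of Corollary 4.4

For $q=\infty$, the estimate of $\ell_u$ in Section A.2 gives
$$D_\infty(f(x)\|f(y))\le\|x-y\|_{\rm Lip}\max_t\sum_{v\ni t}\frac{\Delta_v}{\tau_v}\le\frac{\Gamma_\infty}{\delta}\|x-y\|_{\rm Lip}.$$
The Hessian in (6) is symmetric. With $p=\infty$, that inequality therefore also bounds the $(\mathrm{Lip},\ell_1)$-Lipschitz constant of TreePow by $8\Gamma_1/\delta$.

Conversely, let $f$ have Lipschitz constant $L$. The function $x\mapsto f(c_*x/L)$ is $(L\delta/c_*)$-approximate. It is $(1,0)$-private in the first case and $(1,c_*)$-private in the second. Apply Theorem 3.3, and use $\Gamma_q\ge\Gamma_1$ in the second case. ∎

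## Appendix D: Proofs for Section 5

Comparing Proposition C.3 with Theorem 3.2, and Proposition C.2 with Theorem 4.2, gives the following fact.

> **(∗)** A packing tree of value $\Lambda$ forces $\Gamma_q\ge c\Lambda$. If $q=1$ and the tree has at most $e^{4p}$ leaves, it also forces $\Gamma_{1,p}\ge c\Lambda$.

The first comparison applies when $q\ge q_0=1+\log(1/c_*)$. For smaller $q$ we have $\psi_q\le\psi_{q_0}\le C\psi_q$, so $\Gamma_q\asymp\Gamma_{q_0}$ by (7). Moreover, a packing tree for $q$ can be truncated to one of the same value for $q_0$, as in Step 4 of Lemma B.2. So (∗) holds for all $q$.

**Proof of Proposition 5.1.** Let $(q,\alpha)$ be $(\infty,2)$ or $(1,3/2)$, and write $\gamma=\gamma_\alpha(M,\rho^{1/\alpha})$. A partition sequence with finite sum ends in singletons. It defines a hierarchy in which a cell of stage $n$ has $\log N_v\le2^{n+1}$. Hence $\Gamma_q\le C\gamma^\alpha$.

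Conversely, take any partition sequence and a packing tree of value $\Lambda=c\Gamma_q$. For a node $v$, let $n_v$ be the last stage whose allowed number of cells is less than $N_v$. Then $2^{n_v+1}\ge\log N_v$.

Some child of $v$ has $\operatorname{diam}_\rho A_{n_v}(t)\ge4w_v$ for all of its leaves $t$, since otherwise (P1) would give $N_v$ distinct cells. Descend through such children to a leaf $t$. By (P2), each value of $n_v$ occurs at most twice along the way. Therefore
$$\sum_n\big(2^n\operatorname{diam}_\rho A_n(t)\big)^{1/\alpha}\ge c\sum_{v\ni t}(w_v\log N_v)^{1/\alpha}=c\Lambda^{1/\alpha}.\qquad∎$$

**Proof of Proposition 5.2.** Run the construction of Lemma B.2 for $\Lambda=D/2,D,2D,\dots$, and stop when the cost is below 1. The first attempt fails because of the root alone. When we stop, the preceding failure and (∗) show that $\Lambda$ is at most a constant times the optimum. The optimum is at most $D\log d$, so there are at most $C+\log_2\log d$ attempts. ∎

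**Proof of Proposition 5.3.** Any $N\ge2$ points at pairwise distance at least $r$ form a one-level packing tree of value $\frac r4\log N$.

For part 1, use the one-level hierarchy for the upper bounds. For the lower bounds, use (∗) with $N=d$ and with $N=\min\{d,\lceil e^p\rceil\}$.

For part 2, a volume argument splits any set into at most $9^k$ parts of at most half its diameter. Recursing gives $\Gamma_q\le\Gamma_\infty\le CkD$. The unit ball contains $2^k$ points at pairwise distance at least $1/2$. So a $\frac18$-net contains $2^k$ points at pairwise distance at least $1/4$, and (∗) applies.

For part 3, the tree of prefixes is a hierarchy with $\Delta_v\log N_v=\log2$ at each of its $m$ levels. With $w_v=\Delta_v/4$ it also satisfies (P1) and (P2). Hence $\Gamma_q\asymp1/b$, where $m\psi_q(b)=1$. Solving gives $1/b=\min\{m^2,m^{3/2}q^{1/2}\}$. ∎

## Appendix E: Proof of Theorem 6.2

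**Upper bound.** Take $\mathrm{TreeExp}^\delta_1$, so that $\Lambda=\Gamma_1(M)$, and add a constant $\tau>0$ to every temperature. The chain rule for entropy gives $\sum_vf(v)H_v\le\log d$. So (5) gives
$$V(x)\ge\max x,\qquad V(0)\le\delta+\tau\log d.$$

The Hessian at $v$ is the covariance under $\pi$ divided by $\tau_v+\tau$. For a 1-Lipschitz $\varphi$ we have $\mathrm{Var}_v(\varphi)\le\Delta_v^2/4$, and we recall that $\Delta_v/\tau_v=\Lambda\theta_v/\delta$. For $\|g\|_\infty\le1$, equations (2)–(4) therefore give
$$\nabla^2V[g,g]\le\frac1\tau,\qquad|\nabla^2V[g,\varphi]|\le\frac\Lambda{2\delta}.$$

Let $x^i=g^1+\dots+g^i$. The player draws $t_i$ from $f(x^{i-1})$, coupling consecutive distributions optimally. The expected movement is at most $T\Lambda/(2\delta)$. By Taylor's theorem,
$$V(x^i)-V(x^{i-1})\le\langle g^i,f(x^{i-1})\rangle+\frac1{2\tau}.$$
Summing over $i$ bounds the regret by
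$$\delta+\frac{T\Lambda}{2\delta}+\tau\log d+\frac T{2\tau}.$$
Optimizing $\delta$ and $\tau$ gives the stated bound.

**Lower bound.** If all rewards are independent uniform signs, every player has expected reward zero. The central limit theorem then gives $\liminf R_T/\sqrt T\ge c_0\sqrt{\log d}$. It remains to prove the bound with $\Gamma_1$.

Take a packing tree for $q=1$ of value $\Lambda=c\Gamma_1(M)$, with leaf set $S$. Let $n_v$ be the largest power of two that is at most $\max\{1,w_v/a_v\}$. Then
$$a_v(n_v-1)\le w_v\le2a_vn_v.\tag{14}$$
The ratio $w_v/a_v=(\Lambda w_v^2/\log N_v)^{1/3}$ decreases down the tree by (P2). So $n_v$ is nonincreasing down the tree.

For each $u$, divide time into blocks of length $n_{\bar u}$ and redraw the sign $\xi_u$ independently in each block. In each round, the reward on $S$ is one third of the function (12) for the current signs. The reward outside $S$ is $-1$. The blocks are nested, so $\chi_{\bar u}$ is constant on each block of $u$.

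We may assume that the player stays in $S$. Indeed, instead of leaving $S$ it can wait at its last point of $S$, starting from an arbitrary one. This does not reduce its reward, and it increases its total movement by at most $D$.

Consider a node $u$ and one of its blocks $I$, starting at time $i_0$. Their contribution to the player's reward is
$$\tfrac13a_{\bar u}\chi_{\bar u}\xi_u\sum_{i\in I}\mathbf 1_u(t_i).$$
The sign of this block is independent of $(\chi_{\bar u},t_{i_0})$. So subtracting $\mathbf 1_u(t_{i_0})$ from each term does not change the expectation. By (14), the expected contribution is at most $w_{\bar u}$ times the expected number of moves into or out of $u$ within $I$. Summing and using (11), the player's expected reward is at most its expected movement. Hence
$$R_T\ge\mathbb E\max_{t\in S}x^T_t-D.$$

The reward sums over successive periods of length $n_{\rm root}$ are independent, identically distributed and centered. The variables $\chi_{\bar u}\xi_u$ for distinct pairs of a node and a block are uncorrelated, because the sign at a deepest of the two nodes is independent of the other factors. By the central limit theorem, $x^T/\sqrt T$ converges in law on $S$ to $\sum_u\sigma_{\bar u}Z_u\mathbf 1_u$, where
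$$\sigma_v^2=\tfrac19\beta_va_v^2n_v\ge\tfrac1{24}a_vw_v$$
by (14). The second moments are bounded, so the expected maxima converge as well. Lemma B.3 and (10) give $\liminf R_T/\sqrt T\ge c\sqrt\Lambda$. ∎
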